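# A SHORT PROOF OF THE XUE–YE BOUND FOR MINIMIZING A SUM OF EUCLIDEAN NORMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xue and Ye proved that a sum of $m$ Euclidean norms $\|c_i-A_i^Tu\|$ can be minimized to absolute accuracy $\epsilon$ in $O(\sqrt m(\log(\bar c/\epsilon)+\log m))$ least-squares iterations, where $\bar c=\max_i\|c_i\|$. Their proof rests on the general theory of conic interior-point methods. We obtain the same bound, with the same cost per iteration in exact real arithmetic, for a different algorithm that can be analyzed from first principles. The algorithm keeps one scalar weight per norm as an independent variable. The error left by a Newton step is then given by two short identities, and quadratic convergence follows from the Cauchy–Schwarz inequality. No barrier function, self-concordance, or Jordan algebra is used. In particular, we recover the bound of $O(N\sqrt N(\log(D/\epsilon)+\log N))$ arithmetic operations for an $\epsilon$-optimal network under a given full Steiner topology on $N$ points of diameter $D$ in the plane.

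**Key words.** sum of Euclidean norms, interior-point algorithm, facility location, shortest network, Steiner topology

## 1. Introduction

Fermat asked for the point whose total distance to three given points is least. Two descendants of his question are the Euclidean facility location problem and the problem of finding a shortest network with prescribed connections. In both, the objective is a sum of Euclidean norms of affine functions. Some of these norms may vanish at the optimum, where the objective then fails to be differentiable.

Weiszfeld [16] treated a single facility by repeatedly solving weighted least-squares problems. For networks on $N$ points in the plane, Hwang and Weng [4] gave an $O(N^2)$ algorithm that requires the optimal network to have no vertex of degree above three. Smith [15] gave an iterative method whose linear systems are solved by eliminating the leaves of a tree.

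Xue and Ye [17] removed the nondegeneracy restrictions. They showed that $O(\sqrt m(\log(\bar c/\epsilon)+\log m))$ iterations suffice for any sum of $m$ norms, and that an iteration takes linear time for a full Steiner topology [17, Theorems 5.2 and 6.4]. They write the problem as a second-order cone program and quote convergence theorems of Nesterov and Nemirovskii [10] and Nesterov and Todd [11].

There are other routes to such a bound. The dual problem has convex quadratic constraints, and barrier and center methods for such problems were analyzed in [2, 3, 7]. Monteiro and Tsuchiya [9] analyzed primal-dual methods through the algebra of the second-order cone. The shortest route known to us is the short-step method for a self-concordant barrier; see Renegar [13] and the compact treatment of Papp and Varga [12]. Written out in full, that route verifies a third-derivative inequality, integrates it to compare Hessians at nearby points, and integrates again to bound the error after a Newton step. Andersen, Christiansen, Conn, and Overton [1] developed a practical method that, like ours, applies Newton's method directly to perturbed optimality conditions.

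In this paper we replace the general theory with the calculation in section 4.2. The central path is the usual one, but we keep the multipliers of the dual constraints as independent variables instead of eliminating them. The error can then be measured with scalar weights in place of a Hessian, and its value after a step can be written down exactly. The whole proof uses only elementary linear algebra.

Several ingredients are borrowed. The short-step scheme and its use of orthogonality come from linear programming and complementarity [5, 8]. In that setting a suitable Newton step exactly squares a scaled displacement. This appears in Roos and Vial [14] and, in the form closest to ours, in Ma, Végh, and Vladu [6, section 3.1]. The applications follow [17], and the elimination on trees is Smith's. What we believe to be new is the error measure (3.2) together with its analysis by (4.6) and (4.7).

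We prove the complexity theorems 5.2 and 6.4 of [17] with the same bounds, a dual certificate of accuracy, and no added hypothesis. The algorithm that attains them is different, and we make no claim about the three potential reduction algorithms of [17].

Section 2 states the problem and its dual, and section 3 introduces the weights. The algorithm is analyzed in section 4, and its cost is counted in section 5. Applications and closing remarks occupy sections 6 and 7.

## 2. Minimizing a sum of Euclidean norms

The data are vectors $c_i\in\mathbb R^d$ and matrices $A_i\in\mathbb R^{n\times d}$, $i=1,\dots,m$, of any rank. The *basic problem* is

$$
\min_{u\in\mathbb R^n}\ f(u)=\sum_{i=1}^m\|r_i(u)\|,\qquad r_i(u)=c_i-A_i^Tu. \tag{2.1}
$$

A point $u$ is *$\epsilon$-optimal* if $f(u)\le f(v)+\epsilon$ for every $v$. We assume that $\bar c=\max_i\|c_i\|$ is positive, since otherwise $f(0)=0$.

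Semicolons denote stacking of column vectors. Call $x=(x_1;\dots;x_m)$, with $x_i\in\mathbb R^d$, *balanced* if $\sum_iA_ix_i=0$. For balanced $x$,

$$
\sum_i x_i^Tr_i(v)=\sum_i c_i^Tx_i\qquad\text{for every }v\in\mathbb R^n. \tag{2.2}
$$

Call $x$ *dual feasible* if it is balanced and $\|x_i\|\le1$ for all $i$. In that case (2.2) gives $\sum_ic_i^Tx_i\le f(v)$ for every $v$. Hence $u$ is $\epsilon$-optimal whenever some dual feasible $x$ satisfies

$$
f(u)-\sum_i c_i^Tx_i\le\epsilon. \tag{2.3}
$$

As in [17], we count exact operations on real numbers, including comparisons and square roots. Inside $O(\cdot)$, each logarithm is understood to be at least $1$.

## 3. Weighted formulation

A *state* is a triple $z=(u,x,w)$ in which $u\in\mathbb R^n$, $x$ is balanced, and $w_1,\dots,w_m$ are positive numbers. For decreasing values of $\mu>0$, we look for states that nearly satisfy

$$
r_i(u)=w_ix_i,\qquad \frac{1-\|x_i\|^2}{2}=\frac{\mu}{w_i},\qquad i=1,\dots,m. \tag{3.1}
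$$

We will not need to know that an exact solution exists. Measure the errors in (3.1) by

$$
p_i=\frac{r_i(u)-w_ix_i}{\sqrt{\mu w_i}},\qquad
q_i=1-\frac{w_i(1-\|x_i\|^2)}{2\mu},\qquad
\delta(z,\mu)=\|(p;q)\|. \tag{3.2}
$$

Thus $p_i\in\mathbb R^d$, $q_i\in\mathbb R$, and $\delta^2=\sum_i(\|p_i\|^2+q_i^2)$.

Suppose that $\delta(z,\mu)\le1/2$. Then $q_i<1$, which says that $\|x_i\|<1$. Write $r_i=r_i(u)$. The inequality $\|r_i\|\le\|r_i\|^2/(2w_i)+w_i/2$ gives

$$
\|r_i\|-x_i^Tr_i\le\frac{\|r_i-w_ix_i\|^2}{2w_i}+\frac{w_i(1-\|x_i\|^2)}2
=\mu\Big(\frac{\|p_i\|^2}2+1-q_i\Big)\le2\mu .
$$

Summing over $i$ and using (2.2) proves the first lemma.

**LEMMA 3.1.** *If $\delta(z,\mu)\le1/2$, then $x$ is dual feasible and $f(u)-\sum_ic_i^Tx_i\le2m\mu$.* ∎

Next, keep $z$ fixed and replace $\mu$ by $\mu/(1+\theta)$, where $\theta\ge0$. Then $p_i$ becomes $\sqrt{1+\theta}\,p_i$, and $q_i$ becomes $(1+\theta)q_i-\theta$. The triangle inequality gives the second lemma.

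**LEMMA 3.2.** *For $\theta\ge0$, $\ \delta\big(z,\mu/(1+\theta)\big)\le(1+\theta)\,\delta(z,\mu)+\theta\sqrt m$.* ∎

## 4. A primal-dual path-following algorithm

### 4.1. The Newton step

Given a state $z$ and $\mu>0$, we seek $z^+=(u^+,x^+,w^+)$ with

$$
x_i^+=x_i+h_i,\qquad w_i^+=(1+a_i)w_i .
$$

Keeping $x^+$ balanced and linearizing (3.1) leads to the following linear equations in $u^+$, $h$, and $a$:

$$
\sum_iA_ih_i=0, \tag{4.1}
$$

$$
r_i(u^+)=w_i(x_i+h_i+a_ix_i), \tag{4.2}
$$

$$
w_i\,x_i^Th_i=\mu(a_i-q_i). \tag{4.3}
$$

To solve them, use (4.3) to eliminate $a_i$ from (4.2). This gives

$$
w_i\Big(I_d+\frac{w_i}{\mu}x_ix_i^T\Big)h_i=g_i-A_i^Tu^+,\qquad g_i=c_i-w_i(1+q_i)x_i .
$$

The matrix on the left is positive definite, and so is its inverse $B_i$. Thus

$$
h_i=B_i(g_i-A_i^Tu^+),\qquad B_i=\frac{I_d}{w_i}-\frac{x_ix_i^T}{\mu+w_i\|x_i\|^2}, \tag{4.4}
$$

and (4.1) becomes

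$$
\Big(\sum_iA_iB_iA_i^T\Big)u^+=\sum_iA_iB_ig_i. \tag{4.5}
$$

These are the normal equations for minimizing $\sum_i\|B_i^{1/2}(g_i-A_i^Tv)\|^2$ over $v$, so they always have a solution. Any solution, completed by (4.4) and (4.3), satisfies (4.1)–(4.3). We call the passage from $z$ to the resulting $z^+$ a *Newton step*.

### 4.2. Quadratic convergence

Assume that $\delta=\delta(z,\mu)\le1/2$, and put $b_i=\sqrt{w_i/\mu}\;h_i$.

We first bound the step. By (4.2),

$$
r_i(u^+)-r_i(u)=w_ih_i+w_ia_ix_i-\sqrt{\mu w_i}\,p_i .
$$

Take the inner product with $h_i$, use (4.3), and sum over $i$. Since $h$ is balanced, the left-hand sides add up to zero by (2.2). We obtain

$$
0=\mu\sum_i\big(\|b_i\|^2+a_i(a_i-q_i)-b_i^Tp_i\big).
$$

In other words, $\|(b;a)\|^2=(b;a)^T(p;q)$. By the Cauchy–Schwarz inequality,

$$
\sum_i\big(a_i^2+\|b_i\|^2\big)\le\delta^2. \tag{4.6}
$$

In particular $1/2\le1+a_i\le3/2$, so $z^+$ is a state.

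We now compute the errors of $z^+$ for the same $\mu$. Equations (4.2) and (4.3) give, respectively,

$$
r_i(u^+)-w_i^+x_i^+=-w_ia_ih_i
$$

and

$$
\frac{w_i(1-\|x_i+h_i\|^2)}{2\mu}=(1-q_i)-(a_i-q_i)-\frac{\|b_i\|^2}2=1-a_i-\frac{\|b_i\|^2}2 .
$$

Substituting these in (3.2), with $w_i^+=(1+a_i)w_i$, yields

$$
p_i^+=-\frac{a_ib_i}{\sqrt{1+a_i}},\qquad q_i^+=a_i^2+\frac{1+a_i}{2}\,\|b_i\|^2. \tag{4.7}
$$

Since $1/2\le1+a_i\le3/2$, both $\|p_i^+\|$ and $|q_i^+|$ are at most $a_i^2+\|b_i\|^2$. Therefore, by (4.6),

$$
\delta(z^+,\mu)^2\le2\sum_i\big(a_i^2+\|b_i\|^2\big)^2\le2\Big(\sum_i\big(a_i^2+\|b_i\|^2\big)\Big)^2\le2\delta^4 .
$$

This proves the main lemma.

**LEMMA 4.1.** *If $\delta(z,\mu)\le1/2$, then a Newton step produces a state $z^+$ with $\delta(z^+,\mu)\le\sqrt2\,\delta(z,\mu)^2$.* ∎

### 4.3. The algorithm

**ALGORITHM PF.**

{The input is $\epsilon>0$, a state $z$, and $\mu=\mu^0>0$ with $\delta(z,\mu)\le1/2$. Let $\theta=1/(10\sqrt m)$.}

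*Step 1.* If $2m\mu\le\epsilon$, return $(u,x)$.

*Step 2.* Take a Newton step and replace $z$ by $z^+$.

*Step 3.* Replace $\mu$ by $\mu/(1+\theta)$ and go to Step 1.

If $\delta\le1/2$ before Step 2, then Lemmas 4.1 and 3.2 show that after Step 3

$$
\delta\le\frac{11}{10}\cdot\frac{\sqrt2}{4}+\frac1{10}<\frac12 .
$$

Hence $\delta\le1/2$ at every visit to Step 1, and Lemma 3.1 applies to the output. Each iteration lowers $\ln\mu$ by $\ln(1+\theta)\ge\theta/(1+\theta)\ge1/(11\sqrt m)$. We have proved the following theorem.

**THEOREM 4.2.** *Started with $\delta(z,\mu^0)\le1/2$, Algorithm PF stops after at most $\max\{0,\lceil11\sqrt m\,\ln(2m\mu^0/\epsilon)\rceil\}$ iterations. It returns $u$ and a dual feasible $x$ that satisfy (2.3).* ∎

## 5. Complexity and implementation

It remains to supply a starting state and to count the work in Step 2.

### 5.1. Initial point

Take

$$
\mu^0=\Big(2\sum_i\|c_i\|^2\Big)^{1/2}\le\sqrt{2m}\;\bar c,\qquad u=0,\qquad x_i=0,\qquad w_i=2\mu^0 .
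$$

Then $q_i=0$ and $p_i=c_i/(\sqrt2\,\mu^0)$, so $\delta(z,\mu^0)=1/2$. The square roots in $\mu^0$ and $\theta$ are the only ones computed, because $p$ and $b$ occur only in the analysis.

### 5.2. Search direction

Computing $q_i$ and $g_i$, or applying $B_i$ to a vector, takes $O(d)$ operations. Hence $A_iB_iA_i^T$ can be formed in $O(n^2d)$ operations, and the system (4.5) in $O(mn^2d)$. Gaussian elimination with pivoting finds a solution in $O(n^3)$ operations, whether or not the matrix is singular. Recovering $h$ and $a$ takes another $O(mnd)$. Together with Theorem 4.2, this gives the bound of [17, Theorem 5.2].

**THEOREM 5.1.** *For every instance of (2.1) with $\bar c>0$ and every $\epsilon>0$, Algorithm PF, started as in section 5.1, computes an $\epsilon$-optimal $u$ and a dual feasible $x$ satisfying (2.3). The number of iterations is at most*

$$
\max\Big\{0,\Big\lceil11\sqrt m\,\ln\frac{(2m)^{3/2}\,\bar c}{\epsilon}\Big\rceil\Big\}
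=O\big(\sqrt m\,(\log(\bar c/\epsilon)+\log m)\big),
$$

*and each iteration takes $O(n^3+mn^2d)$ arithmetic operations.* ∎

The iteration bound in [17] carries an additional factor $\gamma\ge1$, a parameter of the potential function. Theorem 5.1 matches the best case, $\gamma=1$.

## 6. Applications

The three applications share one form. A graph has $m$ edges with weights $\omega_i>0$, and each vertex $j$ has a position $y_j\in\mathbb R^d$. Some positions are given, and the others are stacked into $u$. The edge $i=\{j,k\}$ contributes $r_i(u)=\omega_i(y_j-y_k)$ to (2.1).

Each $A_i^T$ then has at most two nonzero blocks, equal to $\pm\omega_iI_d$. Consequently, the nonzero blocks of (4.5) can be assembled, and the state updated from its solution, in $O(md^2)$ operations. Only the cost of solving (4.5) depends further on the graph.

### 6.1. The single facility location problem

Here one unknown point is joined to $M$ given points $y_1,\dots,y_M$. Thus $m=M$, $n=d$, and $\bar c=\max_i\omega_i\|y_i\|$.

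**THEOREM 6.1.** *An $\epsilon$-optimal location for a single facility can be computed in $O(\sqrt M(\log(\bar c/\epsilon)+\log M))$ iterations of $O(d^3+Md^2)$ operations each.* ∎

### 6.2. The multifacility location problem

Here $N$ unknown points may be joined to one another and to $M$ given points. Thus $n=dN$ and $m\le MN+N(N-1)/2$. The constant $\bar c$ is the largest value of $\omega_i\|y_j\|$ over edges $i$ with a given endpoint $y_j$.

**THEOREM 6.2.** *For a multifacility problem with $m$ positive weights, an $\epsilon$-optimal solution can be computed in $O(\sqrt m(\log(\bar c/\epsilon)+\log m))$ iterations of $O(d^3N^3+MNd^2)$ operations each.* ∎

In [17, Theorem 6.2] the iteration count is written with $MN$ in place of $m$. That form follows from the general bound, here as there, when $m=O(MN)$.

### 6.3. The shortest network under a given topology

Now the graph is a tree and all weights equal $1$. The $N\ge2$ given vertices are called *regular points*, and the others *Steiner points*. The tree is a *full Steiner topology* if the regular points have degree one and the Steiner points have degree three. In that case $m=2N-3$.

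Let $D$ be the diameter of the set of regular points. The case $D=0$ is trivial, so assume $D>0$. Translate one regular point to the origin. Each $c_i=r_i(0)$ is then a difference of two regular points, possibly equal, so $\bar c\le D$.

Write (4.5) as $Hu^+=e$, with $d\times d$ blocks $H_{jk}$ indexed by the Steiner points. The matrix $H$ is positive definite. Indeed, $v^THv=0$ forces $A_i^Tv=0$ for all $i$. Then $v$, extended by zero to the regular points, takes equal values at the ends of every edge, and connectedness gives $v=0$.

For $j\ne k$, the block $H_{jk}$ vanishes unless $j$ and $k$ are adjacent in the forest induced by the Steiner points. Root each component of this forest, and process the vertices with children before parents. When a nonroot vertex $j$ is reached, its only remaining neighbor is its parent $k$. Eliminating the unknown block of $j$ therefore requires only the updates

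$$
H_{kk}\leftarrow H_{kk}-H_{kj}H_{jj}^{-1}H_{jk},\qquad e_k\leftarrow e_k-H_{kj}H_{jj}^{-1}e_j .
$$

Every pivot block is invertible, because Schur complements of a positive definite matrix are positive definite. We then solve at the roots and substitute back. The work is $O(d^3)$ per vertex, so an iteration takes $O(md^3)$ operations. Theorem 5.1 now gives the following result, which contains [17, Theorem 6.4].

**THEOREM 6.3.** *For a tree topology with $m$ edges whose regular points in $\mathbb R^d$ have diameter $D$, an $\epsilon$-optimal network can be computed in $O(\sqrt m(\log(D/\epsilon)+\log m))$ iterations of $O(md^3)$ operations each. For a full Steiner topology on $N$ regular points in the plane, the total is*

$$
O\big(N\sqrt N\,(\log(D/\epsilon)+\log N)\big)
$$

*arithmetic operations.* ∎

The algorithm never divides by the length of an edge, so edges that collapse at the optimum need no special treatment.

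## 7. Conclusions

The Xue–Ye bounds can be proved in the same way as the short-step bound for linear programming. Once the weights are kept as variables, orthogonality bounds the step by the current error, as in (4.6), and the next error is explicitly of second order in the step, as in (4.7). Dual feasibility and the duality gap are read directly from the error measure. Our results concern exact arithmetic, and we have not studied the numerical behavior of the algorithm.

## References

[1] K. D. Andersen, E. Christiansen, A. R. Conn, and M. L. Overton, *An efficient primal-dual interior-point method for minimizing a sum of Euclidean norms*, SIAM J. Sci. Comput., 22 (2000), pp. 243–262.

[2] D. Goldfarb, S. Liu, and S. Wang, *A logarithmic barrier function algorithm for quadratically constrained convex quadratic programming*, SIAM J. Optim., 1 (1991), pp. 252–267.

[3] D. den Hertog, *Interior Point Approach to Linear, Quadratic and Convex Programming*, Kluwer, 1994.

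[4] F. K. Hwang and J. F. Weng, *The shortest network under a given topology*, J. Algorithms, 13 (1992), pp. 468–488.

[5] M. Kojima, S. Mizuno, and A. Yoshise, *A polynomial-time algorithm for a class of linear complementarity problems*, Math. Programming, 44 (1989), pp. 1–26.

[6] H. Ma, L. A. Végh, and A. Vladu, *Newton steps are faster for linear complementarity problems*, arXiv:2611.07815, 2026.

[7] S. Mehrotra and J. Sun, *A method of analytic centers for quadratically constrained convex quadratic programs*, SIAM J. Numer. Anal., 28 (1991), pp. 529–544.

[8] R. D. C. Monteiro and I. Adler, *Interior path following primal-dual algorithms. Part I: Linear programming*, Math. Programming, 44 (1989), pp. 27–41.

[9] R. D. C. Monteiro and T. Tsuchiya, *Polynomial convergence of primal-dual algorithms for the second-order cone program based on the MZ-family of directions*, Math. Programming, 88 (2000), pp. 61–83.

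[10] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

[11] Yu. Nesterov and M. J. Todd, *Self-scaled barriers and interior-point methods for convex programming*, Math. Oper. Res., 22 (1997), pp. 1–42.

[12] D. Papp and A. Varga, *Interior-point algorithms with full Newton steps for nonsymmetric convex conic optimization*, arXiv:2502.16020, 2025.

[13] J. Renegar, *A Mathematical View of Interior-Point Methods in Convex Optimization*, SIAM, Philadelphia, 2001.

[14] C. Roos and J.-Ph. Vial, *A polynomial method of approximate centers for linear programming*, Math. Programming, 54 (1992), pp. 295–305.

[15] W. D. Smith, *How to find Steiner minimal trees in Euclidean d-space*, Algorithmica, 7 (1992), pp. 137–177.

[16] E. Weiszfeld, *Sur le point pour lequel la somme des distances de n points donnés est minimum*, Tôhoku Math. J., 43 (1937), pp. 355–386.

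[17] G. Xue and Y. Ye, *An efficient algorithm for minimizing a sum of Euclidean norms with applications*, SIAM J. Optim., 7 (1997), pp. 1017–1036.
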